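# On the Limits of Auditing Personalization with Noisy Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

An audit of a personalized model asks whether every group gains from providing its attributes. Known limits on such audits assume that each record shows its true group. We study audits in which each of $k$ attributes is independently misreported, withheld or randomized through a known channel, and only $d$ attribute combinations occur in the population. We prove that, at high noise, the cost of the noise compounds over about $\log_2 d$ attributes, however large $k$ is. For any binary channel of reliability $\eta$, testing fair use at margin $\epsilon$ on a known list of $d$ equally likely groups takes, in the worst case,
$$d^{(1+o(1))\log_2(1/\eta)}/\epsilon^2$$
records. Here $d$ is a power of two, and $o(1)\to0$ as $\eta\to0$, uniformly in $d$. The same argument determines, to first order at high noise, the exponent of $d$ in the sample complexity of sparse noisy population recovery. For bit flips with correlation $\rho$, it lowers the exponent $\tilde O(\rho^{-4})$ of De, Saks and Tang to the optimal $(2+o(1))\log_2(1/\rho)$.

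## 1 Introduction

People who tell a model their sex, age group or HIV status expect better predictions in return. The principle of *fair use* requires this to hold for every group (Ustun et al., 2019; Suriyakumar et al., 2023). Monteiro Paes et al. (2022) measure it by the *benefit of personalization* (BoP), the smallest gain in accuracy over all groups. They show that finite data limit how many groups can be checked.

Their auditor knows the group of every record. For sensitive attributes this often fails: people skip questions, records contain errors, and answers are randomized to protect privacy (Warner, 1965). With many attributes, almost no record is complete and correct.

Noise in one attribute can be removed by reweighting, at some cost in variance. Multiplying these corrections makes the cost exponential in the number $k$ of attributes. Yet when $k$ is large, a real population occupies few of the $2^k$ possible combinations. If it occupies $d$ of them, then $\log_2 d$ well-chosen bits could name each group. The auditor does not choose the bits, however. One group may differ from each of the others in a separate attribute, so that confirming membership takes $d-1$ attributes.

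We ask how much harder such a population can be to audit. At high noise, we show that the *full factorial* population, with $\log_2 d$ attributes and all combinations equally likely, is the hardest to first order in the exponent.

Our contributions are as follows. All of them assume known channels that act independently on the attributes.

1. We prove that any $d$ groups have exactly unbiased membership weights with second moment at most $d^{(1+o(1))\log_2\kappa}$ as $\kappa\to\infty$. Here $\kappa$ is the cost of correcting one attribute. The bound does not depend on $k$ or on the number of values per attribute (Theorem 2).
2. We give upper and lower bounds for testing fair use and estimating the BoP. For equally likely groups and any binary channel, their exponents agree to first order at high noise (Theorems 1 and 3).
3. We show that even mild noise changes the worst-case exponent. It jumps from 1 to about 2 under rare withholding, and to at least 3 under rare misreporting (Proposition 1).
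4. We obtain the first-order optimal exponent, at high noise, for sparse population recovery and for the reverse Bonami–Beckner inequality of Lovett and Zhang (Corollaries 2 and 3).

### 1.1 Related Work

**Limits of Auditing.** Cornelis et al. (2026) extend the testing bound of Monteiro Paes et al. (2022) to regression and explanations. Monteiro Paes et al. (2024) reduce the sample size by relaxing the worst-group criterion. In these works the group of each record is observed.

**Fairness with Noisy Attributes.** Lamy et al. (2019) and Mozannar et al. (2020) correct fairness criteria for a corrupted or privatized group label. Kallus et al. (2022) study what proxies can identify. Our concern is how the cost of correction grows across many attributes.

**Population Recovery.** Dvir et al. (2012) and Wigderson and Yehudayoff (2016) began the study of learning a distribution on $\{0,1\}^k$ from corrupted samples. Suppose that it has at most $d$ atoms and that each bit is flipped with probability $(1-\rho)/2$. To our knowledge, the best bounds on the sample size depend on $d$ as follows.

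| Source | Dependence on $d$ |
|---|---|
| Wigderson and Yehudayoff (2016), fixed $\rho$ | $d^{O(\log d)}$ |
| Lovett and Zhang (2015) | $d^{O(\log\log d+\log(1/\rho))}$ || De, Saks and Tang (2016) | $d^{\tilde O(\rho^{-4})}$ |
| This paper, upper and lower bound, $\rho\to0$ | $d^{(2+o(1))\log_2(1/\rho)}$ |

Without sparsity, the cost at fixed noise and accuracy is $\exp(\Theta(k^{1/3}))$ (Polyanskiy et al., 2017; De et al., 2020). Suppose instead that each bit is disclosed with small probability $\mu$. The bounds in those two papers, which sharpen Moitra and Saks (2013), give $d^{O(1/\mu)}$ at accuracy $1/d$. Using sparsity, we obtain the exponent $(1+o(1))\log_2(1/\mu)$.

**Borrowed Techniques.** Centering at the heaviest point and filtering out distant points is due to Lovett and Zhang (2015). Recursing on the smaller side of a coordinate appears in Wigderson and Yehudayoff (2016). Duality for linear estimators and the prefix search in Proposition 2 are standard in this literature. Lemma 2 combines the uncertainty principle of Donoho and Stark (1989) with the idea of following the largest term of a series (Hayman, 1974). The new ingredients of the main proof are Lemmas 1 and 2.

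## 2 Framework

### 2.1 Preliminaries

A person is a triple $(X,S,Y)$ of features, attributes $S=(S_1,\dots,S_k)$ and a binary label. Each attribute takes finitely many values. The *list* $\mathcal S$ is the set of values of $S$ with positive probability. We assume $|\mathcal S|\le d$, where $d\ge2$, and write $p_s=\Pr(S=s)$.

Fix a group-blind classifier $h_0$ and a personalized classifier $h_g$. Define
$$z_s(X,Y)=\mathbf 1\{h_g(X,s)=Y\}-\mathbf 1\{h_0(X)=Y\},\qquad \gamma_s=\mathbb E[z_s(X,Y)\mid S=s].$$
The BoP is $\gamma=\min_{s\in\mathcal S}\gamma_s$. Our upper bounds use only that each $z_s$ is a known function with values in $[-1,1]$.

The auditor sees $N$ independent records $(X,R,Y)$, in which $S$ is replaced by a *report* $R=(R_1,\dots,R_k)$. Given $(X,S,Y)$, the $R_i$ are independent, and the law of $R_i$ is a known function of $S_i$ alone. We call this function the *channel* of attribute $i$. The auditor knows the list unless we say otherwise.

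### 2.2 Measuring the Noise

Our first measure is the cost of answering one yes-or-no question about one attribute.

**Definition 1 (Noise Level).** The channels have *noise level at most* $\kappa\ge1$ if the following holds. For every attribute $i$ and value $a$, there is a function $t_{i,a}$ with $|t_{i,a}|\le\kappa$ such that, for every value $b$,
$$\mathbb E[t_{i,a}(R_i)\mid S_i=b]=\begin{cases}1&b=a,\\-1&b\ne a,\end{cases}\qquad \mathbb E[\max\{1,t_{i,a}(R_i)^2\}\mid S_i=b]\le\kappa .$$

For a binary attribute, one number controls the noise level.

**Definition 2 (Reliability).** Send a uniform sign $B$ through a binary channel, and let $r$ be the conditional mean of $B$ given the output. The *reliability* of the channel is $\eta=\mathbb E[r^2]$. We assume $\eta>0$.

Since $\mathbb E r=0$ and $\mathbb E[Br]=\eta$, we have $\mathbb E[r\mid B]=\eta B$. Also $\mathbb E[r^2\mid B]\le2\eta$. The functions $\pm r/\eta$ therefore show that we may take
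$$\kappa=1+2/\eta. \tag{1}$$

Flipping a bit with probability $(1-\rho)/2$ has reliability $\rho^2$. Disclosing it with probability $\mu$ has reliability $\mu$. Doing both has reliability $\mu\rho^2$.

**The Exponent.** Let $c(\kappa)$ be the least integer $c\ge3$ with $(c/2)^{c-2}\ge128\kappa^3$, and put
$$\Lambda(\kappa)=\log_2\kappa+4c(\kappa)+6 .$$
Then $\Lambda(\kappa)=O(\log 2\kappa)$ for all $\kappa\ge1$, and
$$\Lambda(\kappa)=\Big(1+O\Big(\frac1{\log\log\kappa}\Big)\Big)\log_2\kappa\qquad\text{as }\kappa\to\infty. \tag{2}$$

## 3 Testing for Fair Use from Noisy Reports

This section bounds the error of the best test and presents the tool behind the upper bound. Proofs appear in the supplementary material.

### 3.1 Hypothesis Test Framework

Fix a margin $0<\epsilon\le1/2$. Following Monteiro Paes et al. (2022), we test

- $H_0$: $\gamma\le0$, so some group does not gain;
- $H_1$: $\gamma\ge\epsilon$, so every group gains at least $\epsilon$.

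Let $P_e^*$ be the smallest sum of the two worst-case error probabilities that a test can achieve. The worst case is over the law of $(X,Y)$ given $S$.

### 3.2 Limits of Testing

**Theorem 1 (Testing Error).**

*(a) Suppose the noise level is at most $\kappa$ and each of the at most $d$ groups has probability at least $p$. For every $k$ and every pair of classifiers,*
$$P_e^*\le\frac{128\,d^{\Lambda(\kappa)+1}}{Np^2\epsilon^2}.$$

*(b) Suppose $S$ is uniform on all $d=2^k$ binary vectors, every channel has reliability $\eta$, and the two classifiers always disagree. Then*
$$P_e^*\ge1-\epsilon\sqrt{N\big/d^{\log_2(1+1/\eta)}}.$$

Part (b) follows from a two-point argument. Part (a) rests on our main result, which does not involve classifiers.

**Theorem 2 (Unbiased Group Weights).** *Suppose the noise level is at most $\kappa$, and let $\mathcal S$ be any set of at most $d$ attribute vectors. There are functions $\psi_s$ of the report, one for each $s\in\mathcal S$, such that*
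$$\mathbb E[\psi_s(R)\mid S=v]=\mathbf 1\{v=s\}\quad\text{for all }v\in\mathcal S,$$
$$\mathbb E[\psi_s(R)^2\mid S=v]\le d^{\Lambda(\kappa)}\quad\text{for all attribute vectors }v.$$

By duality, it is enough to show that no signed combination of the groups is nearly invisible in the reports. We first filter out the groups far from the one with the largest coefficient. We then find a parity of few attributes that detects the remaining combination.

For $g:\{0,1\}^k\to\mathbb R$, $A\subseteq[k]$ and $0<u\le1$, write
$$\chi_A(x)=(-1)^{\sum_{i\in A}x_i},\qquad \hat g(A)=\sum_xg(x)\chi_A(x),\qquad M_u(g)=\max_Au^{|A|}|\hat g(A)| .$$
Thus $M_u(g)$ is the strongest parity signal when each attribute used costs a factor $u$. Norms are taken with respect to counting measure, and $|x|$ is the Hamming weight.

**Lemma 1 (Finding a Signal).** *Let $K\ge1$ and $c\ge3$ satisfy $(c/2)^{c-1}\ge8K$. For every $k$ and $g$,*
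$$\|g\|_1\le Z(g)^c\,M_{1/2}(g),\qquad\text{where } Z(g)=\sum_{x:\,g(x)\ne0}e^{|x|/K}.$$

**Lemma 2 (Keeping the Signal).** *If $g$ has at most $d$ nonzero values, then for every $0<u\le1$,*
$$M_u(g)\ge d^{-\log_2(1/u)-1}\,M_{1/2}(g).$$

After filtering, the groups that matter lie within distance $K\ln d$ of the center, with $K$ polynomial in $\kappa$. Lemma 1 then loses only a factor $d^{o(\log\kappa)}$. Lemma 2 supplies the leading term.

### 3.3 Implications of the Limits of Testing

Fix a binary channel and apply it to every attribute. Let $N^*(d,\epsilon)$ be the least sample size that gives $P_e^*\le1/2$ for every $k$, every list of $d$ equally likely groups and every pair of classifiers. Theorem 1, (1) and (2) give the following.

**Corollary 1 (Limit for Testing).** *If the channel has reliability $\eta$ and $d\ge2$ is a power of two, then*
$$\frac{d^{\log_2(1+1/\eta)}}{4\epsilon^2}\le N^*(d,\epsilon)\le\Big\lceil\frac{256\,d^{\Lambda(1+2/\eta)+3}}{\epsilon^2}\Big\rceil .$$
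*Hence $N^*(d,\epsilon)=d^{(1+o(1))\log_2(1/\eta)}/\epsilon^2$ as $\eta\to0$, uniformly in $d$, $\epsilon$ and the channel.*

At high noise, misreporting and withholding therefore have the same first-order exponent whenever their reliabilities agree.

**Phase Transition at Zero Noise.** With exact attributes, $O(d\log d/\epsilon^2)$ records suffice by Hoeffding's inequality. This exponent is not stable under small amounts of noise.

**Proposition 1 (Mild Noise).** *Let $d\ge2$.*

*(a) If each bit is disclosed with probability $\mu\in(0,1)$, then for an absolute constant $C$,*
$$\frac{(1-\mu)\,d^2}{20\,\epsilon^2}\le N^*(d,\epsilon)\le\frac{C\,d^{\,2+2\log_2(2/\mu-1)}\log d}{\epsilon^2}.$$

*(b) If each bit is flipped with probability $q\in(0,1/2)$, then $N^*(d,\epsilon)\ge q^2d^3/(8\epsilon^2)$.*

As $\mu\to1$, the exponent for withholding tends to 2. The exponent for misreporting never falls below 3. In both cases the lower bound uses one group together with $d-1$ neighbors that each differ from it in one attribute. So the full factorial population is not the hardest at mild noise.

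## 4 Estimating Benefits and Populations

### 4.1 Estimation Framework

Let $\mathrm{MSE}^*=\inf_{\hat\gamma}\sup\mathbb E[(\hat\gamma-\gamma)^2]$, where the supremum is over the law of $(X,Y)$ given $S$.

**Theorem 3 (Estimation Error).** *In the setting of Theorem 1(a),*
$$\mathrm{MSE}^*\le\frac{16\,d^{\Lambda(\kappa)+1}}{Np^2},$$
*and the estimator does not need to know the group probabilities. In the setting of Theorem 1(b),*
$$\mathrm{MSE}^*\ge\frac1{64}\min\Big\{1,\frac{d^{\log_2(1+1/\eta)}}N\Big\}.$$

Suitable weights can be computed, and the list can be learned when no group is too rare.

**Proposition 2 (Computation).** *Suppose the attributes are binary and the noise level is at most $\kappa$. Suppose also that each channel can be sampled, and its likelihoods evaluated, at unit cost. Write $\Lambda=\Lambda(\kappa)$.*

*(a) Given a set of at most $d$ vectors, there are unbiased weights whose conditional second moments on that set are at most $d^{\Lambda+1}$. With probability $1-\alpha$, they can be computed to uniform error $\zeta$ in time $\mathrm{poly}(k,d^\Lambda,1/\zeta,\log(1/\alpha))$. No records are used.*

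*(b) If the list is unknown and every group has probability at least $p$, then $O((2d)^{\Lambda+1}p^{-2}\log(kd))$ reports recover it with probability $0.9$. The running time is $\mathrm{poly}(k,d^\Lambda,1/p)$.*

### 4.2 Implications for Population Recovery

The next result needs neither a known list nor a lower bound on group probabilities.

**Corollary 2 (Sparse Population Recovery).** *Let $P$ be an unknown distribution on $\{0,1\}^k$ with at most $d$ atoms, observed through channels of reliability $\eta$. Then*
$$O\big((2d)^{\Lambda(1+2/\eta)+4}\log(2k)/\delta^2\big)$$
*reports suffice to learn $P$ within total variation $\delta$, with probability $0.9$. If $d\le2^k$ is a power of two and $\delta\le1/6$, then $\Omega(d^{\log_2(1/\eta)}/\delta^2)$ reports are necessary.*

Let $T_\rho$ be the noise operator that flips each bit with probability $(1-\rho)/2$.

**Corollary 3 (Reverse Bonami–Beckner Inequality).** *If $f:\{0,1\}^k\to\mathbb R$ has at most $d$ nonzero values and $0<\rho\le1$, then*
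$$\|T_\rho f\|_1\ge d^{-\Lambda(\rho^{-2})/2-1}\,\|f\|_1 .$$
*As $\rho\to0$, the factor is $d^{-(1+o(1))\log_2(1/\rho)}$. The parity on a subcube with $d$ points has $\|T_\rho f\|_1=d^{-\log_2(1/\rho)}\|f\|_1$, so the leading constant is optimal.*

## 5 Final Remarks and Limitations

Under independent corruption, the cost of an audit is bounded in terms of the groups that occur, regardless of how many attributes describe them. At high noise we have determined the worst-case exponent to first order for every binary channel.

**Limitations.** The channels must be known. Nonresponse that depends on a person's other attributes, features or label is outside the model. The lower-order term in $\Lambda$ is large, so Theorem 2 should not be used to size a real audit. The exact exponent at a fixed noise level remains open. Corollary 2 bounds sample size only: we prove polynomial running time when a list is supplied or the group probabilities are bounded below.

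**Recommendations.** An auditor should base the analysis on the occupied combinations rather than on all possible ones. The weights in Proposition 2(a) can be computed before any labels are collected, and their variance guides the sample size for the list at hand. When errors are rare, a blank answer is less costly in the worst case than an undetected wrong one.

# Supplementary Material

## A Unbiased Group Weights

### A.1 Proof of Lemma 1

Write $M=M_{1/2}$, which is a norm. We use induction on $k$. The claim is immediate if $g=0$ or $k=0$.

Let $g_0$ and $g_1$ be the restrictions of $g$ to $x_k=0$ and $x_k=1$, viewed as functions of $k-1$ bits. Separating the sets $A$ according to whether they contain $k$ gives
$$M(g)=\max\{M(g_0+g_1),\tfrac12M(g_0-g_1)\}.$$
Hence $M(g_0+g_1)\le M(g)$. By the triangle inequality, $M(g_0)$ and $M(g_1)$ are at most $2M(g)$.

Put
$$L=\|g\|_1,\qquad Z=Z(g),\qquad m=\frac{\|g_1\|_1}L,\qquad \alpha=\frac{e^{1/K}Z(g_1)}Z,\qquad \lambda=1-e^{-1/K}\ge\frac1{2K}.$$
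Since $Z=Z(g_0)+e^{1/K}Z(g_1)$, we have
$$Z(g_1)\le\alpha Z,\qquad Z(g_0)=(1-\alpha)Z,\qquad Z(g_0+g_1)\le Z(g_0)+Z(g_1)=(1-\lambda\alpha)Z .$$

Suppose for contradiction that $L>Z^cM(g)$. Apply the induction hypothesis to $g_1$, $g_0$ and $g_0+g_1$, and use $\|g_0+g_1\|_1\ge|1-2m|L$. This gives
$$m\le2\alpha^c,\qquad 1-m\le2(1-\alpha)^c,\qquad |1-2m|<(1-\lambda\alpha)^c. \tag{3}$$

Let $\beta=\min\{\alpha,1-\alpha\}$. Adding the first two inequalities gives $1\le4(1-\beta)^c\le4e^{-c\beta}$, so $\beta\le2/c$. The same two inequalities give $\min\{m,1-m\}\le2\beta^c$. Therefore
$$|1-2m|\ge1-4\beta^c\ge1-4\beta(2/c)^{c-1}\ge1-\frac\beta{2K}\ge1-\lambda\alpha\ge(1-\lambda\alpha)^c .$$
This contradicts the last inequality in (3). ∎

### A.2 Proof of Lemma 2

Assume $g\ne0$. Fix $0<y\le1/2$, and let $A$ attain the maximum in $M_y(g)$. Then $\hat g(A)\ne0$, and by maximality
$$|\hat g(B)|\le y^{|A|-|B|}|\hat g(A)|\quad\text{for every }B\subseteq A.$$

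Let $g_A$ be obtained by summing $g$ over the coordinates outside $A$. It has at most $d$ nonzero values, and its Fourier coefficients are the $\hat g(B)$ with $B\subseteq A$. Cauchy–Schwarz and Parseval's identity give
$$\hat g(A)^2\le d\,\|g_A\|_2^2=d\,2^{-|A|}\sum_{B\subseteq A}\hat g(B)^2\le d\Big(\frac{1+y^2}2\Big)^{|A|}\hat g(A)^2 .$$
Since $\log_2(1+y^2)\le\frac32y^2$ and $y^2\le1/4$, it follows that
$$|A|\le\frac{\log_2d}{1-\log_2(1+y^2)}\le(1+3y^2)\log_2d .$$
Using the same set $A$ at parameter $y/2$, we obtain
$$M_{y/2}(g)\ge2^{-|A|}M_y(g)\ge d^{-1-3y^2}M_y(g).$$

Let $n=\lfloor\log_2(1/u)\rfloor+1$, and apply this bound for $y=2^{-1},\dots,2^{-(n-1)}$. Because $\sum_{j\ge1}3\cdot4^{-j}=1$,
$$M_u(g)\ge M_{2^{-n}}(g)\ge d^{-n}M_{1/2}(g).\qquad∎$$

### A.3 Proof of Theorem 2

Write $c=c(\kappa)$, $\Lambda=\Lambda(\kappa)$, $u=\kappa^{-1/2}$ and $K=8c\kappa^3$. The definition of $c$ gives $(c/2)^{c-1}\ge8K$, so Lemma 1 applies.

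**Step 1: a filter for distant groups.** Fix a center $s\in\mathcal S$. For an attribute vector $v$, define its pattern $x(v)\in\{0,1\}^k$ by $x_i(v)=\mathbf 1\{v_i\ne s_i\}$. Put $t_i=t_{i,s_i}(R_i)$. Given $S=v$, the $t_i$ are independent with means $(-1)^{x_i(v)}$.

Call a pattern *far* if it equals $x(v)$ for some $v\in\mathcal S$ and has weight greater than $K\ln d$. For $b\in\{\pm1\}^k$, let $F(b)=1$ if $\sum_{i:x_i=1}b_i>0$ for every far pattern $x$, and let $F(b)=0$ otherwise.

Extend $F$ multilinearly to $[-1,1]^k$. The extension is the expectation of $F$ under independent signs with the given means, so it takes values in $[0,1]$. Define
$$w(x)=F\big((-1)^{x_1}/\kappa,\dots,(-1)^{x_k}/\kappa\big).$$

Consider a sum of more than $K\ln d$ independent signs, each of mean $1/\kappa$. By Hoeffding's inequality it is nonpositive with probability at most $\exp(-K\ln d/(2\kappa^2))=d^{-4c\kappa}$. This bound and its mirror image give
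$$w(0)\ge1-d^{1-4c\kappa}\ge\tfrac12,\qquad w(x)\le d^{-4c\kappa}\ \text{ for every far }x. \tag{4}$$

**Step 2: estimating filtered parities.** For $A\subseteq[k]$ and $\xi\in\{\pm1\}^A$, let $b^\xi$ have coordinates $\xi_i/\kappa$ for $i\in A$ and $t_i/\kappa$ for $i\notin A$. This vector lies in $[-1,1]^k$. Define
$$\varphi_{s,A}(R)=u^{|A|}\sum_{\xi\in\{\pm1\}^A}F(b^\xi)\prod_{i\in A}\xi_i\,\frac{1+\xi_it_i}2 .$$

Condition on $S=v$. The factor $(1+\xi_it_i)/2$ has mean $\mathbf 1\{\xi_i=(-1)^{x_i(v)}\}$. The term $F(b^\xi)$ is multilinear in the $t_i$ with $i\notin A$ and does not involve the others. By independence,
$$\mathbb E[\varphi_{s,A}(R)\mid S=v]=u^{|A|}\,\chi_A(x(v))\,w(x(v)). \tag{5}$$

Since $\frac12|1+t|+\frac12|1-t|=\max\{1,|t|\}$, we also have
$$|\varphi_{s,A}(R)|\le u^{|A|}\prod_{i\in A}\max\{1,|t_i|\}. \tag{6}$$
By Definition 1, $\mathbb E[\varphi_{s,A}(R)^2\mid S=v]\le1$ for every attribute vector $v$.

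**Step 3: every signed combination is visible.** We claim that every $f:\mathcal S\to\mathbb R$ satisfies
$$\max_{s,A}\Big|\sum_{v\in\mathcal S}f(v)\,\mathbb E[\varphi_{s,A}(R)\mid S=v]\Big|\ge d^{-\Lambda/2}\|f\|_\infty . \tag{7}$$

Normalize so that $\|f\|_\infty=1$, and choose a center $s$ with $|f(s)|=1$. Define
$$g(x)=w(x)\sum_{v\in\mathcal S:\ x(v)=x}f(v).$$
By (5), the left side of (7) is at least $M_u(g)$. Split $g=g_{\rm near}+g_{\rm far}$ according to whether $|x|\le K\ln d$.

Only $v=s$ has pattern $0$, so $\|g_{\rm near}\|_1\ge w(0)\ge1/2$. The function $g_{\rm near}$ has at most $d$ nonzero values, and $Z(g_{\rm near})\le d^2$. Put $a=\frac12\log_2\kappa+2c+1$. Lemmas 1 and 2 give
$$M_u(g_{\rm near})\ge\tfrac12d^{-a}.$$

Since $c\ge3$ and $\kappa\ge1$, we have $4c\kappa-2c\ge6\kappa\ge4+\frac12\log_2\kappa$. Thus $4c\kappa\ge a+3$, and (4) gives
$$M_u(g_{\rm far})\le\|g_{\rm far}\|_1\le d^{1-4c\kappa}\le d^{-a-2}\le\tfrac14d^{-a}.$$
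Hence $M_u(g)\ge\frac14d^{-a}\ge d^{-a-2}=d^{-\Lambda/2}$. This proves (7).

**Step 4: duality.** Let $\mathcal C\subset\mathbb R^{\mathcal S}$ be the convex hull of the finitely many vectors $\pm(\mathbb E[\varphi_{s,A}(R)\mid S=v])_{v\in\mathcal S}$. By (7), the support function of $\mathcal C$ at any $f$ is at least $d^{-\Lambda/2}f(s_0)$, for every $s_0\in\mathcal S$. By the separation theorem, $\mathcal C$ contains $d^{-\Lambda/2}$ times the indicator of $s_0$.

So there are coefficients with $\sum_{s,A}|\lambda_{s,A}|\le d^{\Lambda/2}$ such that $\psi_{s_0}=\sum_{s,A}\lambda_{s,A}\varphi_{s,A}$ has the required conditional means. Minkowski's inequality bounds its conditional second moment by $d^\Lambda$. ∎

## B Testing and Estimation

### B.1 Upper Bounds in Theorems 1 and 3

Let $\hat p_s$ and $\hat a_s$ be the sample means of $\psi_s(R)$ and $\psi_s(R)z_s(X,Y)$. The report is independent of $(X,Y)$ given $S$. So these estimates are unbiased for $p_s$ and $a_s=p_s\gamma_s$, and each has variance at most $d^{\Lambda}/N$.

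Let $\hat\gamma_s$ minimize $|\hat a_s-y\hat p_s|$ over $y\in[-1,1]$, and put $e_s=|\hat a_s-a_s|+|\hat p_s-p_s|$. Then
$$p_s|\hat\gamma_s-\gamma_s|\le|\hat\gamma_s\hat p_s-\hat a_s|+e_s\le|\gamma_s\hat p_s-\hat a_s|+e_s\le2e_s .$$
For $\hat\gamma=\min_s\hat\gamma_s$, it follows that
$$\mathbb E(\hat\gamma-\gamma)^2\le\sum_s\frac{4\,\mathbb E e_s^2}{p^2}\le\frac{16\,d^{\Lambda+1}}{Np^2}.$$

Comparing any estimator with $\epsilon/2$ and applying Markov's inequality gives
$$P_e^*\le8\,\mathrm{MSE}^*/\epsilon^2. \tag{8}$$
This proves Theorem 1(a). ∎

### B.2 Lower Bounds in Theorems 1 and 3

**Lemma 3.** *Suppose the classifiers always disagree. Let $f:\mathcal S\to[-1,1]$ have maximum $1$, and put $V=\mathbb E\big[(\mathbb E[f(S)\mid R])^2\big]$. Then $P_e^*\ge1-\epsilon\sqrt{NV}$.*

*Proof.* Take $X$ constant. The label is then equivalent to the sign $z_S(X,Y)$, whose mean we may choose freely in each group. Under $H_1$, take $\gamma_s=\epsilon$. Under $H_0$, take $\gamma_s=\epsilon(1-f(s))\in[0,1]$, which has minimum $0$.

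The report has the same law in both cases. The chi-square divergence between the two laws of one record is $\epsilon^2V/(1-\epsilon^2)\le2\epsilon^2V$. This also bounds the Kullback–Leibler divergence. By Pinsker's inequality, the total variation distance for $N$ records is at most $\epsilon\sqrt{NV}$. ∎

For Theorem 1(b), code the attributes as signs and take
$$f(s)=\prod_{i=1}^k\frac{\eta+s_i}{1+\eta}.$$
The variables $r_i=\mathbb E[S_i\mid R_i]$ are independent, with mean $0$ and second moment $\eta$. Hence
$$V=\prod_i\frac{\mathbb E(\eta+r_i)^2}{(1+\eta)^2}=\Big(\frac\eta{1+\eta}\Big)^k=d^{-\log_2(1+1/\eta)} .$$

For Theorem 3, choose $\epsilon=\frac12\min\{1,(NV)^{-1/2}\}$. Then $P_e^*\ge1/2$, and (8) gives $\mathrm{MSE}^*\ge\epsilon^2/16$. ∎

### B.3 Proof of Proposition 1

**Lower bounds.** Let $k=d-1$, and let $\mathcal S$ consist of $0$ and the $k$ unit vectors. Take $f(0)=1$ and $f=-1/k$ on the unit vectors. Lemma 3 gives $N^*\ge1/(4\epsilon^2V)$, so it remains to bound $V$.

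For withholding, let $n\sim\mathrm{Bin}(k,1-\mu)$ count the hidden bits. If the report shows a one, then $\mathbb E[f(S)\mid R]=-1/k$. Given the hidden set, the report shows no one with probability $(1+n)/d$. In that case $\mathbb E[f(S)\mid R]=(1-n/k)/(1+n)$. Thus
$$V\le\frac1{k^2}+\frac1d\,\mathbb E\frac1{1+n}\le\frac4{d^2}+\frac1{(1-\mu)d^2}\le\frac5{(1-\mu)d^2}.$$

For flips, let $\ell_i$ be the likelihood ratio of $R_i$ under $S_i=1$ against $S_i=0$, and let $\bar\ell$ be the average of the $\ell_i$. Given $S=0$, the $\ell_i$ are independent, with mean $1$ and variance at most $1/(q(1-q))$. Each is at least $q/(1-q)$. Therefore
$$V=\mathbb E\Big[\frac{(1-\bar\ell)^2}{d\,(1+\sum_i\ell_i)}\ \Big|\ S=0\Big]\le\frac1{q^2kd^2}\le\frac2{q^2d^3}.$$

**Upper bound.** Let $T$ map a signed measure on attribute vectors to the induced signed measure on reports under withholding. Put $b=\log_2(2/\mu-1)$. We show by induction on $k$ that
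$$\|Tf\|_1\ge D^{-b}\|f\|_1$$
whenever $f$ has at most $D$ nonzero values, for any real $D>0$. The case $k=0$ is immediate.

Restrict the last bit to obtain $f_0$ and $f_1$. By symmetry, assume that $f_1$ has at most $D/2$ nonzero values. Since $\mu2^b=2-\mu$,
$$\begin{aligned}\|Tf\|_1&=(1-\mu)\|T(f_0+f_1)\|_1+\mu\|Tf_0\|_1+\mu\|Tf_1\|_1\\&\ge D^{-b}\big[(1-\mu)(\|f_0\|_1-\|f_1\|_1)+\mu\|f_0\|_1+(2-\mu)\|f_1\|_1\big]\\&=D^{-b}\|f\|_1 .\end{aligned}$$

Now apply the duality argument of Step 4 to all functions of the report that are bounded by $1$. It gives unbiased weights with $|\psi_s|\le d^b$. Estimate $\gamma_s$ by the sample mean of $d\,\psi_s(R)z_s(X,Y)$. By Hoeffding's inequality and a union bound, $O(d^{2+2b}\log d/\epsilon^2)$ records make every error less than $\epsilon/2$, with probability at least $3/4$. ∎

## C Computation and Population Recovery

We use the standard median-of-means bound. If a variable has variance at most $W$, then $O(W\log(2/\alpha)/\tau^2)$ samples estimate its mean within $\tau\le\sqrt W$, with probability $1-\alpha$.

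### C.1 Proof of Proposition 2

**(a)** Give the set, of size $n\le d$, the uniform prior. Let $\pi(R)$ be the vector of posterior probabilities, and define the symmetric matrix
$$G=n\,\mathbb E[\pi\pi^\top],\qquad\text{so that}\qquad G_{sv}=\mathbb E[\pi_s(R)\mid S=v].$$

For any vector $\theta$, the weights of Theorem 2 satisfy $\theta_s/n=\mathbb E[(\theta^\top\pi)\psi_s]$. Cauchy–Schwarz gives $\theta_s^2\le n\,d^\Lambda\,\theta^\top G\theta$. Summing over $s$ shows that the least eigenvalue of $G$ is at least $\lambda_0=d^{-\Lambda-2}$.

The weights $\psi^*=G^{-1}\pi$ are therefore well defined, and they are unbiased. The difference $\psi_s-\psi_s^*$ has conditional mean zero in each group, so it is orthogonal to every $\pi_v$. Hence $\mathbb E(\psi^*_s)^2\le\mathbb E\psi_s^2\le d^\Lambda$. Each conditional second moment is then at most $d^{\Lambda+1}$.

Estimate $G$ by simulating reports. If $\|\hat G-G\|\le\tau\le\lambda_0/2$ in operator norm, then $\|\hat G^{-1}\pi-G^{-1}\pi\|_2\le2\tau/\lambda_0^2$ for every report. Take $\tau=\zeta\lambda_0^2/2$, assuming without loss that $\zeta\le1$. Hoeffding's inequality bounds the number of simulations by the stated polynomial.

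**(b)** Suppose the occupied prefixes of length $j$ are known. Those of length $j+1$ lie among their at most $2d$ extensions. Use part (a) with $\zeta=p/6$, together with median of means, to estimate each extension's probability within $p/3$. Keep the extensions whose estimates exceed $p/2$. These are exactly the occupied ones.

The correct sequence of candidate sets does not depend on the sample. So the same reports can be used at every step, with a union bound over at most $2kd$ estimates. ∎

### C.2 Proof of Corollary 2

**Upper bound.** Put $\Lambda=\Lambda(1+2/\eta)$. Consider every set $I$ of at most $2d$ coordinates and every subset of $\{0,1\}^I$ with at most $2d$ points. Take the weights that Theorem 2 provides for each such subset.

The logarithm of the total number of weights is $O(d^2\log2k)$. Under $P$, each weight has second moment at most $(2d)^\Lambda$, whether or not its subset contains the projected support of $P$. So the stated sample size estimates all their means within $\delta/(2d)$, with probability $0.9$.

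Output any distribution $Q$ with at most $d$ atoms whose exact means are within $\delta/(2d)$ of all these estimates. On the event above, $P$ is one such distribution.

Any $2d$ distinct vectors are separated by at most $2d-1$ coordinates, as one sees by repeatedly splitting a class of vectors that still agree. Choose $I$ to separate the union of the supports of $P$ and $Q$. The weights for the projection of this union are unbiased under both distributions. Hence $|P(x)-Q(x)|\le\delta/d$ for all $x$, and the total variation distance is at most $\delta$.

**Lower bound.** Let $m=\log_2d$, and fix all but $m$ bits. On the resulting subcube, compare the uniform law with the law of density $1+6\delta\chi_{[m]}$ relative to it. Their total variation distance is $3\delta$, so a learner must distinguish them. The chi-square divergence between their reports is $36\delta^2\eta^m$. Pinsker's inequality then requires $N=\Omega(\eta^{-m}/\delta^2)$. ∎

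### C.3 Proof of Corollary 3

Code the bits as signs and take $t_{i,a}(R_i)=aR_i/\rho$. Definition 1 holds with $\kappa=\rho^{-2}$, and (6) gives $|\varphi_{s,A}|\le1$. Let $\mathcal S$ be the support of $f$. By (7),
$$\|T_\rho f\|_1\ge\max_{s,A}\Big|\sum_y(T_\rho f)(y)\,\varphi_{s,A}(y)\Big|\ge d^{-\Lambda(\kappa)/2}\|f\|_\infty\ge d^{-\Lambda(\kappa)/2-1}\|f\|_1 .$$

For the parity on a subcube of dimension $m$, each free coordinate multiplies the norm by $\rho$, and each fixed coordinate preserves it. This gives the factor $\rho^m=d^{-\log_2(1/\rho)}$. ∎
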